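# Statistical Mechanics of Summary Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is a good short summary the beginning of a good longer one? We ask this in the spin glass model of semantic compression introduced by Can, and prove that the answer is no at every finite relative embedding dimension. Any fixed number of macroscopically distinct near-optimal summaries have a full Venn diagram: each pattern of membership is carried by a positive fraction of the lexicon. Lengthening a summary therefore requires retracting words. We then show that the amount of rewriting is unbounded. A summary that grows gradually and stays even locally optimal must undergo a diverging number of edits per word, however the edits are chosen. The same proof applies to the Sherrington–Kirkpatrick model. There it shows that the number of flips per spin along a hysteresis loop diverges unless the magnetization jumps macroscopically, a divergence previously taken as an assumption. No replica ansatz is used.

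## I. Introduction

News reports are traditionally written as an inverted pyramid. The most important material comes first, so that an editor can cut the text anywhere and keep a usable summary. It is not obvious that this convenience is free. The best account of a story in fifty words might use expressions that have no place in the best account in a hundred.

Can [1] proposed a model in which the matter can be decided. Words are random vectors, the meaning of a message is the sum of its words, and a summary is a smaller set of words with nearly the same sum. That work treats one summary length at a time. It derives a replica symmetric phase diagram and an annealed bound, and finds numerically that a greedy algorithm performs well. The greedy algorithm only appends words, so it writes an inverted pyramid. This suggests a question about the model as a whole: *how are good summaries of different lengths related, and how much rewriting does it take to pass through them?*

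The first half of the question is an analogue of successive refinement in source coding [2], with extension of a codeword replaced by inclusion of sets of words. The second half is related to magnetic hysteresis, since the length of a summary is a magnetization. Simulations of the Sherrington–Kirkpatrick (SK) model in a slowly varying field show far more spin flips than the change in magnetization requires [3]. The theory of Yan, Baity-Jesi, Müller and Wyart [4] rests on two assumptions: that spins never become strongly unstable, and that the number of flips per spin diverges. Equilibrium rearrangements have been studied with replicas [5].

The nearest rigorous results concern chaos in Gaussian spin glasses, under changes of the disorder [6, 7] or of the field [8], and the counting and persistence of local minima [9]. The chaos theorems control overlaps of low-energy states. They do not cover the couplings of [1] or arbitrary local minima. To our knowledge, no superlinear lower bound was known for the length of a path of local minima in either model.

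In this paper we prove a pattern theorem for near-optimal summaries (Theorem 1) and a superlinear bound on the number of edits (Theorem 2). We then transfer the bound to the SK model (Theorem 3). The main text states and interprets the results. The appendices contain the proofs.

## II. Mathematical Model of Summary Revision

We use the model of [1], with centered and uncorrelated embeddings.

**Assumption 1:** The lexicon has $N$ words. Their embeddings $E_1,\dots,E_N$ are independent standard Gaussian vectors in $\mathbb R^P$, and form the columns of a matrix $E$.

**Assumption 2:** The message is a fixed $c\in\{0,1\}^N$ with $L$ ones. A summary is a set $S$ of words. Its length is $|S|$, and its energy is
$$H(S)=\frac1{2N}\|E\sigma(S)\|^2,\qquad \sigma(S)=c-\mathbf 1_S .$$

**Assumption 3:** As $N\to\infty$, we have $P/N\to\alpha\in(0,\infty)$ and $L/N\to\ell\in(0,1)$.

We write "w.h.p." for "with probability tending to one". Let $H_{\min}(k)$ be the least energy at length $k$. A summary is **$\varepsilon$-optimal** if $H(S)\le H_{\min}(|S|)+\varepsilon N$.

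A weaker demand is that no substitution of one word for another should help. Define the local fields
$$h(S)=J\sigma(S)+\frac PN\Big(c-\frac12\mathbf 1\Big),\qquad J=\frac{E^{T}E-PI}{N}. \tag{1}$$
Replacing $i\in S$ by $j\notin S$ changes the energy by
$$h_i-h_j+\frac{\|E_i-E_j\|^2}{2N}-\frac PN=h_i-h_j+o(1), \tag{2}$$
where the error is w.h.p. uniform in $i,j$. Call $S$ **$\varepsilon$-stable** if there is a threshold $\lambda$ such that, with at most $\varepsilon N$ exceptions,
$$h_i\ge\lambda-\varepsilon\quad(i\in S),\qquad h_i\le\lambda+\varepsilon\quad(i\notin S).$$
For fixed $\varepsilon$, w.h.p. every local minimum under substitutions is $\varepsilon$-stable. So is every $\varepsilon'$-optimal summary, for $\varepsilon'$ a small multiple of $\varepsilon^3$ (Appendix A).

## III. Order Parameters for Several Summaries

Given summaries $S_1,\dots,S_d$, the **type** of word $i$ is
$$(\omega_0,\dots,\omega_d)=\big(c_i,\mathbf 1_{S_1}(i),\dots,\mathbf 1_{S_d}(i)\big).$$
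Let $\nu_\omega$ be the number of words of type $\omega$. These counts determine all overlaps among the message and the summaries.

For a sequence $S_0,\dots,S_M$, an **edit** is one insertion or deletion. The total number of edits is
$$\mathcal E=\sum_{t=1}^M|S_t\triangle S_{t-1}|.$$

### Special Case: Orthogonal Embeddings

Suppose that $E_i\cdot E_j=w_i\delta_{ij}$, the weighted Hamming case of [1]. The best summary of length $k\le L$ keeps the $k$ heaviest words of the message. Optimal summaries are then nested, most types are empty, and $\mathcal E$ equals the gain in length.

This case describes the distortion of the Gaussian model as $\alpha\to\infty$. We will see that all three of its structural properties fail at every finite $\alpha$.

## IV. Patterns of Near-Optimal Summaries

**Theorem 1.** *Fix $d\ge1$ and $\delta>0$. There is $\varepsilon>0$ such that the following holds w.h.p. Let $S_1,\dots,S_d$ be any $\varepsilon$-optimal summaries with lengths in $[\delta N,(\ell-\delta)N]$ and with $|S_a\triangle S_b|\ge\delta N$ for $a\ne b$. Then*
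$$\nu_\omega\ge\varepsilon N\qquad\text{for every }\omega\in\{0,1\}^{d+1}.$$

The separation hypothesis is automatic when the lengths differ by $\delta N$. The theorem also applies to distinct paraphrases of equal length.

For $d=2$, an extensive number of words in the shorter summary must be absent from the longer one. This rules out an optimal inverted pyramid.

**Corollary.** *For each $\delta>0$ there is $\varepsilon>0$ such that, w.h.p., the following holds for every ordering of the lexicon. The lengths in $[\delta N,(\ell-\delta)N]$ at which its prefix is $\varepsilon$-optimal lie in one interval of width $\delta N$.*

In particular, the greedy algorithm can be asymptotically optimal at no more than one compression ratio in $(0,1)$. The excess distortion may be small, so this is compatible with the numerics of [1].

Theorem 1 is a mean-field relative of Kesten's pattern theorem [10]. Its proof adapts the modification idea of van den Berg and Kesten [11]: we shift one embedding by a bounded amount to force a chosen type on that word. The difficulty is that the optimizer might respond by moving to a distant state. We prevent this with a weak auxiliary field and a cavity bound on the competing states.

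## V. Bounds on the Number of Edits

Theorem 1 shows that some words enter and leave many times, but their density may decrease rapidly with $d$. The next result shows that the *average* number of edits diverges. It needs only local stability.

**Theorem 2.** *Fix $0<\ell_1<\ell_2<\ell$ and $K_0<\infty$. There is $\varepsilon>0$ such that, w.h.p., every sequence $S_0,\dots,S_M$ of $\varepsilon$-stable summaries with*
$$|S_0|\le\ell_1N,\qquad |S_M|\ge\ell_2N,\qquad |S_t|-|S_{t-1}|\le\varepsilon N\ \text{ for all }t$$
*has $\mathcal E>K_0N$.*

Thus any choice of a local minimum at each length has $\mathcal E/N\to\infty$. The choice may use full knowledge of $E$ and unlimited computation.

The mechanism is as follows. If $\mathcal E=O(N)$, then on some short stretch almost every edited word is edited only once. Its field must cross the threshold and never return. The field resembles Brownian motion, which has no points of increase [12].

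This analogy is not a proof, for two reasons. The editor can choose among very many orders of edits, and feedback through the symmetric couplings pushes recently edited words away from the threshold [3, 4]. Appendix C divides the stretch into $m$ steps and controls both effects. The choice of order gains only a power of $\log m$ per word. Avoiding a return still costs a power of $m$.

### Hysteresis in the SK Model

Let $G$ be a symmetric matrix with independent centered Gaussian entries, of variance $1/N$ off the diagonal and $2/N$ on it. Identify $S$ with the set of up spins, and use $h(S)=G(2\mathbf 1_S-\mathbf 1)$ in the definition of stability. W.h.p., every state that is stable to single flips in some uniform field $B$ is $\varepsilon$-stable, with $\lambda=-B$.

**Theorem 3.** *Theorem 2 holds for the SK model, for all $0<\ell_1<\ell_2<1$.*

Consider any zero-temperature driving protocol that changes the magnetization per spin by a fixed positive amount. Theorem 3 shows that the number of flips per spin diverges under either of two conditions:

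1. Each avalanche changes the magnetization by $o(N)$. Apply the theorem to the states between avalanches.
2. The largest instability met during the avalanches tends to zero. Apply the theorem to all intermediate states.

Condition 2 is the first assumption of [4]. It therefore implies the second assumption, in the form $\mathcal E\gg N$, on every field interval over which the magnetization changes macroscopically. We do not prove that a particular dynamics satisfies either condition.

## VI. Discussion

*Tolerance and rewriting.* In Theorem 2, $\varepsilon$ must depend on $K_0$. An editor can stay $\varepsilon$-optimal with $O(N/\varepsilon)$ edits, by recomputing the optimum at $O(1/\varepsilon)$ lengths and using the adjustment behind Eq. (4) in between. The least possible number of edits per word is thus finite at each tolerance, and diverges as the tolerance vanishes.

*Rates.* Our results are qualitative. The proof of Theorem 1 gives no useful value of $\varepsilon$, and that of Theorem 2 gives only a very slow divergence. The scaling found in [3, 4] suggests roughly $N^{3/2}$ flips along the SK loop. Whether every path of local minima covered by Theorems 2 and 3 needs $N^{1+\gamma}$ edits for some $\gamma>0$ remains open.

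**In summary**, with random embeddings the words cannot be ranked by importance in a way that serves two macroscopically different lengths optimally. Staying optimal over a range of lengths, even locally, requires unboundedly many edits per word.

## Appendix A: Uniform Estimates

**Lemma 1.** *Fix $d$. There are $C_0\ge1$ and $\kappa>0$ such that the following event $\mathcal G$ holds w.h.p. First, $\|E\|\le C_0\sqrt N$. Second, $\|Ev\|^2\ge\kappa N\|v\|^2$ whenever $v$ is a linear combination of $d$ vectors $\sigma(S)$ and at most $\alpha N/4$ coordinate vectors.*

*Proof.* The operator norm bound is standard. There are at most $2^{(d+1)N}$ subspaces to consider, each of dimension at most $P/2$. The unit sphere of each has a $t$-net of size at most $(3/t)^{P/2}$. For a fixed unit vector, $\mathbb P(\|Ev\|\le u\sqrt P)\le(\sqrt e\,u)^P$.

Given the norm bound, a unit vector with $\|Ev\|\le t\sqrt P$ yields a net point with $\|Ev\|\le Ct\sqrt P$. The probability that such a net point exists is at most $2^{(d+1)N}(C't)^{P/2}$, which vanishes for small $t$. ∎

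*Concentration.* Suppose that $F(E)$ is $A$-Lipschitz in Frobenius norm on $\{\|E\|\le C_0\sqrt N\}$. Gaussian concentration, applied to a Lipschitz extension, gives a number $\mu$ with
$$\mathbb P\big(|F-\mu|>A\sqrt{2x},\ \mathcal G\big)\le2e^{-x}\qquad(x>0). \tag{3}$$

*Changing the length.* On $\mathcal G$ we have $\sum_i(E_i\cdot E\sigma/N)^2\le C_0^4N$. Any set of at least $\delta N$ words therefore contains one whose edit changes $H$ by at most $\Lambda_0=C_0^2(\delta^{-1/2}+1)$. Editing one word at a time gives, for every $S$,
$$H_{\min}(k)\le H(S)+\Lambda_0\big||S|-k\big|\qquad(\delta N\le k\le(1-\delta)N). \tag{4}$$

*Optimality implies stability.* Suppose that $S$ is not $\varepsilon$-stable, and let $n=\lceil\varepsilon N/2\rceil$. Choose $\lambda$ so that $\lambda-\varepsilon$ is the $n$th smallest field in $S$. Then at least $n$ words outside $S$ have fields above $\lambda+\varepsilon$.

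Pair $n$ of them with the $n$ lowest words of $S$, and make each substitution independently with probability $p$. By (2) and the norm bound, the mean change in energy is at most $-pn\varepsilon+C_0^2p^2n$. For $p=\varepsilon/(2C_0^2)$, this is at most $-\varepsilon^3N/(8C_0^2)$.

## Appendix B: Cavity Proof of Theorem 1

For a tuple $s=(S_1,\dots,S_d)$, write $\sigma^a=\sigma(S_a)$ and $Q_{ab}=\sigma^a\cdot\sigma^b/N$. The counts $\nu(s)$ determine $Q$ and the lengths. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ denote orders in probability.

**Proposition 1.** *Fix $d$ and $\delta>0$. For some $\varepsilon>0$, w.h.p. every tuple of $\varepsilon$-optimal summaries with lengths in $[\delta N,(1-\delta)N]$ and $Q\succeq\delta I$ has all counts at least $\varepsilon N$.*

### 1. A penalized problem

Let $p$ be the count vector of a tuple satisfying the conditions on the lengths and on $Q$. Denote its lengths by $k_a$. With $\Lambda=d\Lambda_0+1$, set
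$$\mathcal H(s)=\sum_aH(S_a)+\Lambda\|\nu(s)-p\|_1,\qquad \Gamma_p=\min_s\mathcal H(s)-\sum_aH_{\min}(k_a).$$
The minimum is over all tuples. By (4), on $\mathcal G$,
$$\mathcal H(s)\ge\sum_aH_{\min}(k_a)+\|\nu(s)-p\|_1. \tag{5}$$

The function $\Gamma_p$ is $C\sqrt N$-Lipschitz where $\|E\|\le C_0\sqrt N$, and there are polynomially many $p$. By (3), w.h.p. all the $\Gamma_p$ lie within $N^{2/3}$ of deterministic values. An $\varepsilon$-optimal tuple with counts $p$ forces $\Gamma_p\le d\varepsilon N$.

Suppose that Proposition 1 fails for every $\varepsilon$. Then, along a subsequence, there are a fixed type $\omega$ and deterministic vectors $p=p(N)$ with
$$p_\omega=o(N),\qquad\Gamma_p=o_{\mathbb P}(N).$$
By (5), every tuple within $o_{\mathbb P}(N)$ of minimizing $\mathcal H$ then satisfies
$$\|\nu(s)-p\|_1=o_{\mathbb P}(N). \tag{6}$$

### 2. Removing one word

Relabel the words so that $c_1=\omega_0$. Let $\mathcal H^-$ be the penalized energy with word 1 removed from the lexicon and the message, keeping $p$ and the normalization $N$. Let $s_*$ minimize it. For tuples in this smaller lexicon, define
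$$\Delta(s)=\mathcal H^-(s)-\mathcal H^-(s_*),\qquad x^a(s)=\frac1N\sum_{i\ge2}\sigma^a_iE_i,\qquad x^a_*=x^a(s_*).$$

On $\mathcal G$, removing a word changes every energy by $O(\sqrt N)$. So (6) holds for $s_*$. By Lemma 1, the Gram matrix of the $x_*^a$ is w.h.p. at least $(\kappa\delta/2)I$. Hence there is a vector $v$, depending only on $E_2,\dots,E_N$, such that w.h.p.
$$\|v\|\le C,\qquad\|x_*^a\|\le C_0,\qquad v\cdot x_*^a=2\omega_a-1\quad(1\le a\le d). \tag{7}$$

**Lemma 2.** *Let $g$ be a standard Gaussian vector independent of $E_2,\dots,E_N$. Then*
$$Z(g)=\max_{s,a}\Big[|g\cdot x^a(s)|-\frac{\Delta(s)}{4d}\Big]=O_{\mathbb P}(1).$$

*Proof.* Add $16d^2$ new independent words, none in the message, to the smaller lexicon. Call the resulting penalized energy $\mathcal H^+$, and choose one of its minimizers uniformly.

The words outside the message are exchangeable, and their number is of order $N$. The sum of $(E_j\cdot E\sigma^a/N)^2$ over all words of this system has expectation $O(N)$. So each new word has $E_j\cdot E\sigma^a/N=O_{\mathbb P}(1)$ at the minimizer. Deleting the new words gives
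$$\min\mathcal H^-\le\min\mathcal H^++O_{\mathbb P}(1).$$

Write the sum of the new embeddings as $4d\,g$, so that $g$ is standard Gaussian. Given any $s$ and $a$, put all the new words in $S_a$ and in no other summary. This gives
$$\min\mathcal H^+\le\mathcal H^-(s)-4d\,g\cdot x^a(s)+O_{\mathbb P}(1),$$
uniformly in $s$ and $a$. Combine the two inequalities and use the symmetry $g\to-g$. ∎

### 3. Forcing the missing type

Take further independent standard Gaussian vectors $g^1,\dots,g^d$. In the full lexicon, let $\hat s$ be a uniformly chosen minimizer of
$$\tilde{\mathcal H}(s)=\mathcal H(s)-\frac1N\sum_ag^a\cdot E\sigma^a.$$
The added term is uniformly $O_{\mathbb P}(\sqrt N)$, so (6) applies to $\hat s$. By exchangeability of the words with $c_i=c_1$,
$$\mathbb P(\text{word 1 has type }\omega\text{ in }\hat s)\to0. \tag{8}$$

Fix $T\ge1$. Define a new law $\mathbb P'$ by keeping $E_2,\dots,E_N$ and setting
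$$E_1=\xi^0+Tv,\qquad g^a=\xi^a+T^3x_*^a,$$
where the $\xi^a$ are fresh standard Gaussian vectors. Omit the shifts if (7) fails. The shifts have bounded norm, so the likelihood ratio has bounded second moment. Therefore $\mathbb P'(\cdot)\le C_T\,\mathbb P(\cdot)^{1/2}$, and (8) also holds under $\mathbb P'$.

We now contradict this for large $T$. The constants below do not depend on $T$, provided $N$ is large in terms of $T$.

Write a full tuple as $(s,u)$, where $u\in\{0,1\}^d$ lists the memberships of word 1. W.h.p., uniformly in $(s,u)$,
$$\tilde{\mathcal H}(s,u)=\mathcal H^-(s)+\sum_a(c_1-u_a)\,E_1\cdot x^a(s)-\sum_ag^a\cdot x^a(s)+O(1). \tag{9}$$
By Lemma 2, with probability at least $2/3$ we have $Z(\xi^a)\le C$ for all $0\le a\le d$. On this event the $2d$ terms of (9) containing a $\xi^a$ have total size at most $C+\Delta(s)/2$.

Stack the vectors $x^a$ into a single vector $x$, and let $r=\|x(s)-x_*\|$. The unpenalized energy is $N\|x\|^2/2$. So (6) for $s_*$ gives
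$$\|x(s)\|^2-\|x_*\|^2\le2\Delta(s)/N+o(1),$$
and consequently
$$-x_*\cdot(x(s)-x_*)\ge r^2/2-\Delta(s)/N-o(1).$$

Let $(s,u)=\hat s$, and compare it with $(s_*,u)$ in (9). The preceding bounds give
$$\tfrac14\Delta(s)+\tfrac12T^3r^2\le C+CTr .$$
Hence $\Delta(s)\le C$ and $r\le CT^{-3/2}$. By (7) and the bound on $Z(\xi^0)$,
$$E_1\cdot x^a(s)=T(2\omega_a-1)+O(1).$$
For large $T$, minimizing (9) over $u$ now forces $u_a=\omega_a$ for all $a$. This occurs with $\mathbb P'$-probability at least $2/3-o(1)$, a contradiction. Proposition 1 follows. ∎

### 4. Linear independence

We deduce Theorem 1 by induction on $d$, the case $d=0$ being trivial. By induction, every subtuple of size $d-1$ has all its counts at least $\varepsilon'N$, for some $\varepsilon'>0$. Let $\mathcal T$ be the set of types with
$$\nu_\omega\ge2^{-d-2}\min(\varepsilon',\delta)N.$$

It suffices to show that the vectors $(\omega_0-\omega_a)_{a=1}^d$, for $\omega\in\mathcal T$, span $\mathbb R^d$. Indeed, there are finitely many possible sets $\mathcal T$, so this bounds $Q$ below uniformly and Proposition 1 applies.

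Suppose they do not span. After relabeling the summaries, there is a relation
$$\omega_0-\omega_d=\sum_{a=1}^{d-1}u_a(\omega_0-\omega_a)\qquad(\omega\in\mathcal T).$$
Every pattern $(\omega_0,\dots,\omega_{d-1})$ extends to a member of $\mathcal T$. Taking $\omega_0=0$ shows that all subset sums of the $u_a$ lie in $\{0,1\}$. So $u$ is zero or a coordinate vector.

Thus $S_d$ agrees with the message, or with some other $S_a$, on all words whose type is in $\mathcal T$. Fewer than $\delta N/2$ words remain, which contradicts the hypotheses. ∎

## Appendix C: Proof of Theorem 2

Put $\delta=\frac12\min(\ell_1,\ell-\ell_2)$, and use $\mathcal G$ with $d=1$.

### 1. Reduction to straight chains

Let $m=2^k$ and $n=bm$, where $k,b$ are positive integers satisfying
$$n\le\eta N,\qquad nk\ge N/\eta. \tag{10}$$
Note that $k\ge\eta^{-2}$. A **straight chain** consists of summaries $S_0,\dots,S_m$ with lengths in $[\delta N,(\ell-\delta)N]$, together with a set $W$ of words, such that:

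- (a) There are at most $Kn$ edits, and at most $\eta n$ of them concern words outside $W$.
- (b) Each $i\in W$ is edited exactly once, at a step denoted $\tau_i$.
- (c) At each step, at most $Kb$ words of $W$ are edited and at least $b$ are inserted.

**Proposition 2.** *Given $K$, there is $\eta>0$ with the following property. For each $k$ there is $\varepsilon>0$ such that, for any $b=b(N)$ satisfying (10), w.h.p. no straight chain consists of $\varepsilon$-stable summaries.*

*Proof of Theorem 2 from Proposition 2.* Suppose that $\mathcal E\le K_0N$. Put $\rho=\ell_2-\ell_1$ and $K_1=1+K_0/\rho$. In this argument $C$ depends only on $K_1$.

For $x\in[0,1]$, let $S(x)$ be the first summary of length at least $(\ell_1+\rho x)N$. Its length exceeds that value by at most $\varepsilon N$. On each dyadic interval $[x,y)$ of length $2^{-j}$, set
$$f_j=\max\Big(1,\frac{|S(x)\triangle S(y)|}{\rho N2^{-j}}\Big).$$
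By the triangle inequality, $(f_j)$ is a submartingale under Lebesgue measure, with mean at most $K_1$. The function $\phi(f)=2f-2\sqrt f$ is nonnegative for $f\ge1$, and
$$\phi(f')-\phi(f)=(2-f^{-1/2})(f'-f)+\frac{(\sqrt{f'}-\sqrt f)^2}{\sqrt f}. \tag{11}$$

Fix levels $j_0<\dots<j_R$, and put $\zeta=6K_1/R$. The mean of $\phi(f_j)$ increases by at most $2K_1$ in total. By pigeonhole and Markov's inequality, there are $r<R$ and an interval of level $j_r$ with two properties. On it, $f=f_{j_r}\le3K_1$, and the average of (11) with $f'=f_{j_{r+1}}$ is at most $\zeta$. Both terms of (11) have nonnegative average, so on this interval
$$\operatorname{avg}f'-f\le\zeta,\qquad\operatorname{avg}\big(f'\mathbf 1_{f'>12K_1}\big)\le C\zeta. \tag{12}$$

The interval contains $2m=2^{j_{r+1}-j_r}$ steps of the finer level. Set $b'=\rho N2^{-j_{r+1}}$, $b=\lfloor b'/2\rfloor$ and $n=bm$. Take $\varepsilon$ small in terms of all the levels. Each step then inserts at least $3b/2$ words, and the steps contain at most $Cn$ edits in total.

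The first bound in (12) shows that words edited more than once account for at most $C\zeta n$ edits. The second gives the same bound for the edits in *heavy* steps, meaning those with more than $12K_1b'$ edits.

Call a step *good* if it is not heavy and inserts at least $b$ words that are edited only once. Any other step contains at least $b/2$ edits of the two kinds just bounded. There are therefore at most $C\zeta m$ other steps, and together they contain at most $C\zeta n$ edits.

Keep the initial summary of the interval and the summaries ending the first $m$ good steps. Let $W$ consist of the once-edited words of those steps. Properties (a)–(c) hold with $K=C$, provided $C\zeta\le\eta$.

The parameters are chosen in the following order. Take $\eta$ from Proposition 2, then $R$ so that $C\zeta\le\eta$. Since $n\sim\rho N2^{-j_r}/4$, we can choose $j_0,j_1,\dots$ successively so that (10) holds for every $r$. Finally choose $\varepsilon$. Proposition 2 then excludes each of the $R$ possible pairs $(k,b)$. ∎

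It remains to prove Proposition 2. From now on, constants may depend on $\alpha,\ell,\delta,K$, but **not on $\eta$ or $k$**. We take $\eta$ small throughout.

### 2. Fields stay near the threshold

Consider a stable straight chain, with thresholds $\lambda_t$ and $\sigma^t=\sigma(S_t)$. On $\mathcal G$ we have $\|h(S_t)\|^2\le CN$. Since $S_t$ and its complement each contain at least $\delta N$ words, $|\lambda_t|\le C$. For $i\in W$, define
$$y_i(t)=\pm\sqrt{N/b}\,\big(h_i(S_t)-\lambda_t\big),$$
with the plus sign if $i\notin S_0$ and the minus sign otherwise.

Call a word *exceptional* if it is an exception to stability at some time. For $\varepsilon$ small in terms of $k$ and $\eta$, there are at most $\eta b$ such words. Every other word of $W$ satisfies
$$y_i(t)\le1\quad(t<\tau_i),\qquad y_i(t)\ge-1\quad(t\ge\tau_i), \tag{13}$$
even with $1/2$ in place of $1$.

For $0\le j\le k$, let $I_j=(u_j,v_j]$ be the dyadic interval of $2^j$ steps containing $\tau_i$. Define the **score** of the word by
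$$R_i=y_i(\tau_i-1)_-+\sum_{j=1}^k2^{-j/2}\,y_i(v_j)_+ ,$$
where $x_\pm=\max(\pm x,0)$.

**Lemma 3.** *W.h.p., in every stable straight chain the scores of the nonexceptional words of $W$ sum to at most $Cnk$.*

*Proof.* By (13),
$$R_i\le C+\sum_{j=0}^k2^{-j/2}|y_i(v_j)-y_i(u_j)|.$$
We bound the contributions of the fields and of the thresholds separately.

For $I=(u,v]$, put $\Delta_I=\sigma^v-\sigma^u\in\{0,\pm1\}^N$. The fields contribute
$$\Xi=\sqrt{N/b}\sum_{i\in W}\sum_j2^{-j/2}\big|(J\Delta_{I_j(i)})_i\big|=\sqrt{N/b}\,\max_{\text{signs}}\langle J,M\rangle .$$
Here $M$ has rows $M_i=\sum_j\pm2^{-j/2}\Delta_{I_j(i)}$ for $i\in W$, and zero rows otherwise. Using $|\Delta_I\cdot\Delta_{I'}|\le\|\Delta_I\|_1$ with $I$ the shorter interval gives
$$\|M_i\|^2\le C\sum_j2^{-j}\|\Delta_{I_j(i)}\|_1.$$
An interval of $2^j$ steps contains at most $Kb2^j$ of the times $\tau_i$. At each level, $\sum_I\|\Delta_I\|_1\le Kn$. Hence $\|M\|_F^2\le Cbnk$.

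The variable $\langle J,M\rangle$ has mean zero and variance at most $C\|M\|_F^2/N$. It is $C\|M\|_F/\sqrt N$-Lipschitz where $\|E\|\le C_0\sqrt N$. By (3), with Chebyshev's inequality to locate $\mu$,
$$\mathbb P\big(\langle J,M\rangle>C\|M\|_F\sqrt{x/N},\ \mathcal G\big)\le2e^{-x}\qquad(x\ge1). \tag{14}$$
The number of ways to specify at most $z$ edits is
$$\sum_{j\le z}\binom{Nm}{j}\le m^z(1+1/m)^{Nm}\le e^Nm^z. \tag{15}$$
So there are at most $e^{Cnk}$ choices of chain and signs. Taking $x$ to be a large multiple of $nk$ gives $\Xi\le Cnk$ for all chains, w.h.p.

Now put $\tilde\lambda=\sqrt{N/b}\,\lambda$. An interval $I=(u,v]$ of $2^j$ steps inserts at least $b2^{j-1}$ nonexceptional words of $W$. By (13), each of them satisfies
$$\tilde\lambda_v-\tilde\lambda_u\le2+\sqrt{N/b}\,|(J\Delta_I)_i|.$$
Averaging over these words bounds the positive increments of $\tilde\lambda$. The negative increments are controlled by telescoping, since at each level
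$$\sum_I|\tilde\lambda_v-\tilde\lambda_u|=2\sum_I(\tilde\lambda_v-\tilde\lambda_u)_+-(\tilde\lambda_m-\tilde\lambda_0).$$
The thresholds therefore contribute at most
$$\sum_jKb2^{j/2}\sum_I|\tilde\lambda_v-\tilde\lambda_u|\le C\big(n+\Xi+\sqrt{nN}\big)\le Cnk.\qquad∎$$

Call a level $j\ge1$ *active* for $\tau$ if $\tau$ lies in the left half of $I_j$. In that case $v_j-v_{j-1}=2^{j-1}$. Call $\tau$ *typical* if at least $k/4$ levels are active.

For uniform $\tau$, the number of active levels is binomial with parameters $k$ and $1/2$. By Chebyshev's inequality and (c), at most $4Kn/k$ words of $W$ have atypical times.

### 3. The single-word problem

**Lemma 4.** *Let $g_0,\dots,g_m$ be independent standard normal variables. For $1\le\tau\le m$, let*
$$y^\tau(t)=\sum_{a\le t}\theta_{ta}g_a+\mu^\tau(t)$$
*have deterministic coefficients. Suppose that $\mu^\tau(t)$ is the same for all $\tau>t$, and that*
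$$\sum_{u<a\le t}\theta_{ta}^2\ge\kappa'(t-u)\qquad(0\le u<t\le m).$$
*Let $A_\tau(x)$ be the event that $y^\tau$ satisfies (13) with edit time $\tau$ and has score at most $x$. Then, for $1\le D\le k$,*
$$\sum_\tau\mathbb P\big(A_\tau(k^2)\big)\le Ck^5,\qquad\sum_{\tau\text{ typical}}\mathbb P\big(A_\tau(Dk)\big)\le Ck^5e^{-qk/32}.$$
*Here $C$ depends only on $\kappa'$, and $q>0$ only on $\kappa'$ and $D$.*

*Proof. Before the edit.* Let $w(t)$ be the common value of $y^\tau(t)$ for $\tau>t$. Define
$$B_t=\{w(u)\le1\text{ for all }u\le t,\ \ w(t)\ge-k^2\}.$$
Then $A_\tau(k^2)\subset B_{\tau-1}$.

Let $\Phi$ be the normal distribution function and $\bar\Phi=1-\Phi$. For $0\le z\le C'/\sqrt k$ and all $x$,
$$\bar\Phi(x-z)\le C\bar\Phi(x)+1/m.$$
Indeed, if $x-z\ge\sqrt{2k}$, the left side is at most $1/m$. Otherwise, use the fact that the normal hazard rate at $x$ is at most $1+x_+$.

Put $T=k^5$ and let $t\ge T$. Given $g_0,\dots,g_{t-T}$, the variable $w(t)$ is Gaussian with variance at least $\kappa'T$. The distance from $-k^2$ to $1$ is thus at most $C'/\sqrt k$ standard deviations. It follows that
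$$\mathbb P(B_t)\le C\,\mathbb P\big(w(u)\le1\text{ for all }u\le t-T,\ \ w(t)>1\big)+1/m.$$
The last event places the first passage of $w$ above $1$ in $(t-T,t]$. This can hold for at most $T$ values of $t$. Hence $\sum_t\mathbb P(B_t)\le Ck^5$, which proves the first bound.

*After the edit.* For an active level $j$, put $Y_j=2^{-j/2}y^\tau(v_j)$. Given $g_0,\dots,g_{v_{j-1}}$, it is Gaussian with variance at least $\kappa'/2$. Set
$$q=\Phi\Big(\Phi^{-1}(1/32)-\frac{8D+1}{\sqrt{\kappa'/2}}\Big),\qquad\psi(Y)=\mathbf 1_{Y\ge-1}\big(1+q\mathbf 1_{Y\le8D}\big).$$
For any Gaussian $Y$ of variance at least $\kappa'/2$, either $\mathbb P(Y\le8D)\le1/32$ or $\mathbb P(Y<-1)\ge q$. In both cases $\mathbb E\psi(Y)\le1+q/32$. Successive conditioning gives
$$\mathbb E\Big[\prod_{j\text{ active}}\psi(Y_j)\,\Big|\,g_0,\dots,g_\tau\Big]\le e^{qk/32}.$$

On $A_\tau(Dk)$, every $Y_j$ is at least $-1$, and at most $k/8$ of them exceed $8D$. For typical $\tau$, the product is therefore at least $(1+q)^{k/8}\ge e^{qk/16}$. Thus $\mathbb P(A_\tau(Dk))\le e^{-qk/32}\,\mathbb P(B_{\tau-1})$. Summing over $\tau$ proves the second bound. ∎

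### 4. Decoupling the words

Fix a straight chain, and let $V_t=\operatorname{span}(\sigma^0,\dots,\sigma^t)$. We first show that
$$\operatorname{dist}(\sigma^t,V_u)^2\ge b(t-u)/2\qquad(u<t). \tag{16}$$
Consider $b(t-u)$ words $i\in W$ inserted during $(u,t]$.

- If $c_i=0$, all vectors of $V_u$ vanish at $i$, while $\sigma^t_i=-1$. This coordinate contributes $1$ to the squared distance.
- If $c_i=1$, pair $i$ with its own message word that belongs to no summary of the chain. For small $\eta$ there are enough of these. Vectors of $V_u$ are equal on the pair, while $\sigma^t$ differs by $1$. The pair contributes at least $1/2$.

This proves (16). In particular, the $\sigma^t$ are linearly independent.

We now use Gaussian conditioning, as in [13, 14]. Let $e_0,\dots,e_m$ be the Gram–Schmidt orthonormalization of the $\sigma^t$, and let $f_0,\dots,f_m$ be that of the $Ee_t$. Put $z_a=E^Tf_a$.

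Reveal $Ee_0,z_0,Ee_1,z_1,\dots$ in this order. Each query direction is determined by the earlier answers. So the block of $E$ orthogonal to all queried directions, on both sides, remains standard Gaussian. It follows that the projections $\Pi_{V_a^\perp}z_a$ are independent standard Gaussian vectors in the spaces $V_a^\perp$.

Take auxiliary independent standard Gaussian vectors $\xi_a$, and set
$$g_a=\Pi_{V_a^\perp}z_a+\Pi_{V_a}\xi_a .$$
The $g_a$ are independent standard Gaussian vectors in $\mathbb R^N$. Since $E^TE\sigma^t=\sum_{a\le t}(f_a\cdot E\sigma^t)z_a$ and $z_a-g_a\in V_a$, there are random coefficients $\gamma_{ta}$ with
$$J\sigma^t=\sum_{a\le t}\big(\beta_{ta}g_a+\gamma_{ta}\sigma^a\big),\qquad\beta_{ta}=\frac{f_a\cdot E\sigma^t}{N}. \tag{17}$$

The space $V_m$ lies in the span of $\sigma^0$ and at most $K\eta N$ coordinate vectors. So Lemma 1 and (16) give, on $\mathcal G$,
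$$\frac Nb\sum_{u<a\le t}\beta_{ta}^2=\frac{\operatorname{dist}(E\sigma^t,EV_u)^2}{bN}\ge\frac\kappa2(t-u). \tag{18}$$

Next we discretize the coefficients. Restrict to the event that $\|\xi_a\|\le2\sqrt N$ for all $a$. It is independent of $E$ and has probability at least $1/2$.

On this event and $\mathcal G$, we have $\|g_a\|\le C\sqrt N$ and $|\beta_{ta}|\le C$. The Gram matrix of the $\sigma^a$ is a nonsingular integer matrix with entries at most $N$ in size. Its least eigenvalue is therefore at least $((m+1)N)^{-m}$, and so $|\gamma_{ta}|\le N^{m+1}$ for large $N$.

Round all the $\beta_{ta}$, $\gamma_{ta}$ and $\lambda_t$ to multiples of $N^{-2}$. This changes every $y_i(t)$ by $o(1)$. The inequalities (13) and the conclusion of Lemma 3 survive, as does (18) with $\kappa/4$ in place of $\kappa/2$. The rounded arrays lie in a set of size $e^{o(N)}$ that does not depend on the chain.

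For each *fixed* rounded array, the process $y_i$ defined by (1) and (17) depends only on $g_0(i),\dots,g_m(i)$. Different words are therefore independent.

Moreover, the law of $y_i$ depends on the chain only through $\mathbf 1_{S_0}(i)$ and $\tau_i$. For $t<\tau_i$ its formula does not involve $\tau_i$, because (17) contains only terms with $a\le t$. So Lemma 4 applies to each word, with $\kappa'=\kappa/4$.

### 5. The first moment

Using the rounded processes, divide $W$ into three classes.

- A word is *wild* if it is exceptional or has score above $k^2$.
- It is *tame* if it is not wild, its time is typical, and its score is at most $Dk$.
- All other words are *ordinary*.

By Lemma 3, there are at most $\eta n+Cn/k$ wild words. Since $|W|\ge n$, the same lemma lets us fix a constant $D$ so that, for all small $\eta$, at least $n/2$ words are tame.

Now take a union bound. Fix $S_0$, the set $W$, its three classes, the edits outside $W$, and the rounded array. By (15), there are at most $e^{CN}m^{\eta n}$ choices.

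It remains to sum over the times $(\tau_i)_{i\in W}$. For each choice of times, the probability is bounded by a product of single-word probabilities. Extending the sum to all of $\{1,\dots,m\}^W$ makes it factorize. A wild word contributes at most $m$. By Lemma 4, an ordinary word contributes at most $Ck^5$, and a tame word at most $Ck^5e^{-qk/32}$.

Apart from the failure probabilities in Lemmas 1 and 3, the probability that a stable straight chain exists is thus at most
$$2e^{CN}\,m^{2\eta n+Cn/k}\,(Ck^5)^{Kn}\,e^{-qkn/64}.$$
By (10), its logarithm is at most
$$nk\Big(C\eta+\frac{C\log k}{k}-\frac q{64}\Big).$$
Neither $C$ nor $q$ depends on $\eta$, and $k\ge\eta^{-2}$. For small $\eta$ the bracket is at most $-q/128$, so the probability tends to zero. This proves Proposition 2, and with it Theorem 2. ∎

## Appendix D: Proof of Theorem 3

Set $\sigma(S)=\frac12\mathbf 1-\mathbf 1_S$ and $J=-2G$, so that $h(S)=J\sigma(S)$. Repeat Appendix C with $\ell=1$ and $\mathcal G=\{\|G\|\le3\}$. The model enters at three points.

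1. Inequality (14) holds because $\langle J,M\rangle$ is a centered Gaussian variable of variance at most $8\|M\|_F^2/N$.

2. Inequality (16) holds by pairing each inserted spin with a spin that stays down throughout the chain. The Gram matrix used in the rounding is now one quarter of an integer matrix.

3. Put $z_a=\sqrt N\,Ge_a$. By orthogonal invariance of $G$, the vectors $\Pi_{V_a^\perp}z_a$ are independent standard Gaussians in the spaces $V_a^\perp$. So (17) holds with $\beta_{ta}=-2\,e_a\cdot\sigma^t/\sqrt N$. The left side of (18) then equals $4\operatorname{dist}(\sigma^t,V_u)^2/b$, which is at least $2(t-u)$.

The rest of the proof is unchanged. ∎
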